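# Does a frozen representation limit compositional generalization? A universal kernel.

Claude

*Autonomous unpublished manuscript*

## Abstract

Lippl and Stachenfeld (2025) proved that kernel models with compositionally structured representations generalize only by adding up values assigned to familiar conjunctions of components. They conjectured that other fixed representations suffer from similar limitations. We show that, for classification, fixed representations can overcome these limitations almost entirely. For any number of components, we construct one task-independent representation whose maximum-margin readout learns every function of finitely many conjunction-wise values, additive or not, from a vanishing fraction of the combinations. No learner can go much further. On every exchangeable task distribution, the asymptotic error of this kernel model is at most twice the Bayes error, and a readout minimizing training mistakes on a fixed subset of its features attains the Bayes error. The same model learns every task that avoids a fixed finite pattern, including all equivalence relations. For transitive equivalence with two classes and $n$ items, a simpler kernel reaches error $\varepsilon$ from $O(n^2/(\varepsilon\log n))$ pairs, while every compositionally structured kernel has error at least $1/4-o(1)$ on balanced classes. Thus, compositional structure can itself be the obstacle to compositional generalization.

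## 1 Introduction

Someone who learns that Ana is on Ben's team and that Ben is on Cleo's team needs no further evidence about Ana and Cleo. It is tempting to explain this by a change of representation: teammates come to look alike, and the new judgment follows from their similarity. A model that can only reweight features chosen before it met any of these people seems to have no way of drawing the inference.

Lippl and Stachenfeld (2025) made this intuition precise for *compositionally structured* representations, in which the similarity of two inputs is determined by the components they share. Any kernel model with such a representation is *conjunction-wise additive*. On a novel pair $(i,j)$, for example, it responds with $f_1(i)+f_2(j)$, which cannot express an equivalence relation. They regard these representations as the most favorable case and conjecture that the limitations carry over to other fixed representations (their Section 4.3). As evidence, they show that certain Gaussian representations are additive in expectation and that learned disentangled representations are nearly additive on average over task instances.

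Here we ask how far their theorem can be extended in this direction. We find that, as a statement about all fixed representations, the conjecture fails for classification. It fails for essentially every compositional task at once, and for a standard learning rule. We make the following contributions:

- In Section 4, we construct a kernel model that generalizes on all *conjunction-wise rules*. These replace the sum in conjunction-wise additivity with an arbitrary unknown function.
- In Section 5, we show that this class captures what any learner can achieve on exchangeable tasks. One kernel model is therefore within a factor of two of every learner.
- In Section 6, we identify what remains of the conjecture. Both least-squares readouts and real-valued predictions remain limited under every fixed representation.

Together, these results show that a non-additive rule does not by itself require feature learning. Our representations are highly artificial, and we use them to determine which impossibility theorems can be true.

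## 2 Related work

**Compositional kernel theory.** Our starting point is the additivity theorem of Lippl and Stachenfeld (2025). Cheng and Lippl (2026) develop related theory for transitive inference with exceptions. We instead ask what the best task-independent representation can do. We are not aware of an earlier fixed kernel that achieves vanishing error on transitive equivalence from a vanishing fraction of pairs, or that is competitive on all exchangeable tasks.

**Limits of fixed representations.** Dimension arguments give strong lower bounds for kernel regression (Warmuth and Vishwanathan, 2005; Kamath et al., 2020; Hsu, 2025). Classification depends instead on sign-rank, the dimension needed to separate a class of labelings linearly, and on its approximate variants (Ben-David et al., 2002; Kamath et al., 2020). The two can differ greatly: parities of many bits have small approximate sign-rank (Alman and Williams, 2017; Bindua et al., 2026). Those constructions use concentration over a growing number of components. Ours works with two components and does not depend on the rule.

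**Learning from partially observed arrays.** Functions of lower-order arrays appear in the representation of exchangeable arrays (Hoover, 1979; Aldous, 1981) and in higher-arity VC theory (Chernikov et al., 2019; Chernikov and Towsner, 2020). Coregliano and Malliaris (2025) characterize when unrestricted learners can complete such arrays. The structural facts in Section 5 are elementary versions of ideas from this literature. The new point is that one support vector machine can serve as the learner.

**Proof techniques.** Lemma A.1 builds on the classical bound on sign-rank by the number of sign changes (Alon et al., 1985). We obtain generalization by counting support vectors (Vapnik, 1998), and the resulting factor of two parallels that of Cover and Hart (1967). Our way of sharing columns between blocks is similar in spirit to the overlapping translates of Ruzsa and Szemerédi (1978) and to amortized computation (Potechin, 2017).

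## 3 Model and task setup

### 3.1 Task space

A trial is a combination $z\in Z=[n]^C$ of $C\ge2$ components. We keep $C$ fixed and write $M=n^C$. A *task* is any function $y:Z\to\{\pm1\}$. Let $z_{-c}$ denote $z$ with its $c$-th component removed.

**Definition 3.1.** A task is a *conjunction-wise rule with $q$ values* if
$$
y(z)=g\big(a_1(z_{-1}),\dots,a_C(z_{-C})\big)
$$
for some $a_c:[n]^{C-1}\to[q]$ and $g:[q]^C\to\{\pm1\}$. We denote this class by $\mathcal G_q$. For an arbitrary task $y$, let $\delta_q(y)$ be the smallest fraction of labels that must be changed to obtain a member of $\mathcal G_q$.

Values attached to smaller conjunctions can be merged into the $a_c$ by increasing $q$. Only the full conjunction is excluded. The learner knows neither $g$ nor the $a_c$.

**Transitive equivalence.** With two hidden classes, $y(i,j)=u_iv_j$ for sign vectors $u$ and $v$. We have $u=v$ when both slots contain the same items. This task belongs to $\mathcal G_2$.

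**Abstract context dependence.** Each of many context cues has a hidden type, which selects one of two features. The hidden category of that feature is the label. This task also belongs to $\mathcal G_2$.

### 3.2 Models

A model consists of a fixed representation $\phi$ and a linear readout. Following the use of random task instances by Lippl and Stachenfeld, we assign items to roles at random. Trial $z$ is represented by $\phi(\pi z)$, where $\pi$ applies an independent uniform permutation to each component. The expected similarity of two trials then depends only on which components they share. Our representations are therefore compositionally structured *in expectation*, in the generalized sense of their Appendix A.1.

Given a training set $S$, the *maximum-margin readout* is
$$
w_S=\arg\min\big\{\|w\|_2:\ y(z)\,w^\top\phi(\pi z)\ge1\text{ for all }z\in S\big\}.
$$
On separable data, gradient descent on the logistic loss with a sufficiently small step size converges to the direction of $w_S$ (Soudry et al., 2018). We call $z\in S$ *tight* if its constraint holds with equality.

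For $1\le N<M$, let $\operatorname{err}_N(y)$ be the probability of a mistake on a uniformly random **unseen** combination after training on a uniformly random set of $N$ combinations. This probability includes the choice of $\pi$. A score of zero counts as a mistake.

## 4 One kernel model learns all conjunction-wise rules

### 4.1 Weight magnitudes can store an equivalence relation

Consider two rows of the transitive equivalence task. Represent their $2n$ trials in $n+1$ dimensions by
$$
\phi(1,j)=\mathbf e_j+\mathbf e_{j+1},\qquad \phi(2,j)=\mathbf e_j-\mathbf e_{j+1}.
$$
If the rows are equal, the weights $w_j=2^{-j}y(1,j)$, with $w_{n+1}=0$, classify both correctly. If the rows are opposite, the weights $w_{j+1}=2^jy(1,j)$, with $w_1=0$, do so.

The signs of the weights store the classes of the columns, and their growth or decay stores the relation between the rows. Making that relation available to all $n$ columns costs only one additional feature. A version of this idea handles about $\log_2n$ rows at a time.

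**Proposition 4.1.** *There is a representation of $[n]^2$ such that every task $y(i,j)=u_iv_j$ satisfies*
$$
\operatorname{err}_N(y)\le(1+o(1))\,\frac{n^2}{(N+1)\log_2n}.
$$
*The $o(1)$ term depends only on $n$, and the bound holds for every fixed assignment $\pi$.*

We prove this in Appendix A.3. As $n$ grows, the model becomes almost always correct on unseen pairs after observing a vanishing fraction of them.

### 4.2 The mechanism extends to arbitrary rules and tolerates exceptions

Three difficulties arise in general. With more components, the hidden values belong to overlapping conjunctions. The task may follow a rule only approximately, and the readout must still fit every exception. Finally, the representation cannot depend on how many exceptions there are. Our main theorem addresses all three.

**Theorem 4.2.** *For all $C,q\ge2$ and $\varepsilon\in(0,1]$, there are constants $n_0$ and $\kappa$ with the following property. For every $n\ge n_0$, there is a representation $\phi:Z\to\mathbb R^M$ whose kernel matrix is positive definite with condition number at most $\kappa$, and for which:*

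*(a) One set of at most $\varepsilon M$ coordinates linearly separates every task in $\mathcal G_q$, under every assignment.*

*(b) For every task $y$, training set $S$ and rule $y^*\in\mathcal G_q$, the expected number of tight trials, over $\pi$, is at most*
$$
2\,\big|\{z\in S:y(z)\ne y^*(z)\}\big|+\varepsilon M.
$$

*(c) For every task $y$ and every $1\le N<M$,*
$$
\operatorname{err}_N(y)\le2\,\delta_q(y)+\frac{\varepsilon M}{N+1}.
$$

We prove the theorem in Appendices A.4 and A.5. Part (a) says that $\mathcal G_q$ has sign-rank $o(n^C)$, although its members span all of $\mathbb R^Z$. Part (c) implies, for example, that for large $n$ a single kernel reaches 99% expected accuracy on every rule in $\mathcal G_q$ after seeing 1% of the combinations.

To see the idea, arrange the trials in a sequence. We choose features with very different growth rates, so that one feature dominates the score on each trial. The index of this feature acts as a counter that can only increase. Its offset from a prescribed schedule stores information that stays constant over a long stretch of trials. Because $a_c$ is constant along component $c$, the offset can store its values at negligible cost per trial. We apply this device once for each component. Each exception advances the counter twice, once to flip the prediction and once to flip it back.

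## 5 The kernel model is competitive with every learner

### 5.1 Conjunction-wise rules capture the Bayes error

An *exchangeable task distribution* is a random array $Y:\mathbb N^C\to\{\pm1\}$ whose law is invariant under separate permutations of the components. This expresses that item names carry no information. It permits continuous latent variables, interactions of any order and label noise. We write $Y_n$ for the restriction to $[n]^C$.

Let $\beta_r$ be the smallest error in predicting $Y(1,\dots,1)$ from all other entries of $Y_r$, given the law of $Y$. This sequence decreases to a limit $\beta$, which we call the *Bayes error*.

**Proposition 5.1.** *On $Y_n$ with a uniformly random training set, every learner has expected test error at least $\beta$. Conversely, $\mathbb E\,\delta_q(Y_n)\le\beta_r$ whenever $q\ge2^{r^C}$.*

Thus the "conjunction-wise" part of the additivity theorem reflects a limit on all learners. The "additive" part comes from the assumed representation.

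### 5.2 One representation serves all exchangeable tasks

**Theorem 5.2.** *For each $C\ge2$, there are representations $\phi_n$ and fractions $p_n\to0$ such that the following hold for every exchangeable task distribution and all training set sizes $p_nn^C\le N_n<n^C$.*

*(a) The maximum-margin readout satisfies*
$$
\limsup_{n\to\infty}\ \mathbb E\,\operatorname{err}_{N_n}(Y_n)\le2\beta.
$$

*(b) If $N_n\le n^C/2$, a linear readout minimizing the number of training mistakes on a fixed subset of the coordinates has expected test error converging to $\beta$.*

By Proposition 5.1, the limit in (b) cannot be improved by any method, including feature learning. By (a), if any learner has vanishing error on an exchangeable task distribution, then so does this support vector machine. The random assignment is unnecessary here, since it does not change the law of $Y_n$.

### 5.3 A single forbidden pattern is enough

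There is also a worst-case version. A *pattern* is a function $P:[L]^C\to\{\pm1\}$. A task *avoids* $P$ if no ordered choice of $L$ distinct values for each component produces the subarray $P$.

**Corollary 5.3.** *With the same $\phi_n$ and $N_n$, for every fixed pattern $P$,*
$$
\sup_{y\text{ avoids }P}\operatorname{err}_{N_n}(y)\longrightarrow0.
$$

Equivalence relations, with any number of classes, avoid $\left(\begin{smallmatrix}+&+\\+&-\end{smallmatrix}\right)$. More generally, consider any family of tasks that is closed under relabeling and deleting values of each component. Either it contains every task, so that unseen labels are unconstrained, or the kernel model learns it. The representation does not need to know which pattern is forbidden. All proofs for this section are in Appendix A.6.

## 6 The limitations persist for structured kernels and for regression

The following elementary bounds delimit our construction. Part (a) follows from the additivity theorem, and part (c) is the standard dimension argument (Hsu, 2025). In each part, the weights lie in the span of the training representations.

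**Proposition 6.1.** *Consider $y(i,j)=u_iv_j$ and a fixed training set of size $pn^2$, where $p<1$.*

*(a) If $u$ and $v$ are balanced, every compositionally structured kernel model has test error at least $1/4-p$.*

*Now let $u$ and $v$ be independent and uniform, and fix any representation.*

*(b) If the scores are linear in the training labels, as in ridge regression, each unseen pair is misclassified with probability at least $1/4$.*

*(c) For every readout, the expected mean squared error over the grid is at least $1-p$.*

We give the proof in Appendix A.7. At $p=1/\sqrt{\log n}$, for example, every compositionally structured kernel has error at least $1/4-o(1)$, while the kernel of Proposition 4.1 has error $o(1)$. Compositional structure is therefore not the most favorable case. Part (c) shows that the successful model must get the signs right with scores that are far from the labels.

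## 7 Discussion

We asked whether conjunction-wise additivity reflects a general limitation of frozen representations. For classification from a fixed positive fraction of randomly chosen combinations, the answer is no. One representation supports asymptotically Bayes-optimal prediction on all exchangeable tasks, and ordinary margin maximization loses at most a factor of two. Any extension of the additivity theorem must therefore restrict the representation, the loss or the training set further. Compositional structure in expectation is not enough. This does not contradict the Gaussian result of Lippl and Stachenfeld, which concerns regression with a particular distribution of features.

Our results have several limitations. The constants are enormous: the proof gives an $n_0$ that is a $C$-fold exponential of a polynomial in $q$ and $1/\varepsilon$. We make no claim that trained networks produce such representations. The training fraction also vanishes slowly. Our kernel for transitive equivalence uses on the order of $n^2/\log n$ examples, whereas propagating labels along a connected graph needs only $O(n\log n)$ random examples, and we do not prove that our rate is optimal among kernels. Finally, our error bounds concern randomly held-out combinations. They do not cover splits that withhold a prescribed block. Benchmarks meant to exclude all kernel classifiers should therefore rely on very sparse data or structured splits, in addition to a non-additive rule.

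## A Mathematical analysis

### A.1 Sign tables yield kernels with few tight trials

Let $E$ be a finite, linearly ordered set. A *table* is a function $\tau:E\times\mathbb Z\to\{\pm1\}$. A partial labeling $y:S\to\{\pm1\}$, with $S\subseteq E$, has a *trace* in an interval $I\subseteq\mathbb Z$ if there are a nondecreasing map $k:S\to I$ and signs $(\sigma_k)_{k\in I}$ such that
$$
y(e)=\sigma_{k(e)}\,\tau(e,k(e))\qquad\text{for all }e\in S.
$$
Its *cost* is the least $d\ge0$ such that it has a trace in every interval of $d$ consecutive integers. We use three facts.

- **(F1)** The cost is at most $|S|$. Give each point its own column and choose that column's sign accordingly.
- **(F2)** When ordered sets and their tables are concatenated, the cost is at most the sum of the costs. Use consecutive subintervals.
- **(F3)** If $\tau(e,k)=y^*(e)$ for all $k$, and $y$ differs from $y^*$ at $m$ points of $S$, the cost is at most $2m+1$. Indeed, $yy^*$ changes sign at most $2m$ times along $S$.

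**Lemma A.1.** *For every table on $E$, there are linearly independent vectors $\phi(e)\in\mathbb R^{|E|}$ with the following property. If a partial labeling has a trace in $\{1,\dots,d\}$, then the first $\min(d,|E|)$ coordinates separate it, and its maximum-margin readout has at most $d$ tight points.*

*Proof.* Identify $E$ with $[V]$. The case $d=0$ is vacuous, and the case $d\ge V$ will follow from linear independence. We therefore consider $1\le d<V$.

*Separation.* Set $\psi_k(e)=\tau(e,k)16^{ke}$ for $k\in[V]$. Given a trace, let $k_1<k_2<\cdots$ be the columns it uses, and let $e_i$ be the last point assigned to $k_i$. Define a vector $\omega$ supported on these columns, with signs $\sigma_{k_i}$ and magnitudes
$$
|\omega_{k_1}|=1,\qquad|\omega_{k_{i+1}}|=|\omega_{k_i}|\,16^{-(k_{i+1}-k_i)(e_i+1/2)}.
$$
The terms $A_i(e)=|\omega_{k_i}\psi_{k_i}(e)|$ satisfy
$$
A_{i+1}(e)/A_i(e)=16^{(k_{i+1}-k_i)(e-e_i-1/2)}.
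$$
This ratio is at least $4$ for $e>e_i$ and at most $1/4$ for $e\le e_i$. If $k(e)=k_i$, all other terms therefore sum to at most $\frac23A_i(e)$. Hence $y(e)\,\omega^\top\psi(e)>0$.

*General position.* There are finitely many triples $(S,y,d)$. Fix one vector $\omega$ for each triple that has a trace. All the strict inequalities survive a sufficiently small perturbation of $\psi$. Choose the perturbation so that the matrix $(\psi_k(e))$ is invertible and
$$
\det\big[\psi_1|_U,\dots,\psi_d|_U,\xi\big]\ne0
$$
for all $1\le d<V$, all $U\subseteq E$ of size $d+1$, and all $\xi\in\{\pm1\}^U$. This is possible because these are finitely many nonzero polynomials in the entries of $\psi$.

By finiteness, there is $\gamma>0$ such that each such $\xi$ has sup-norm distance at least $\gamma$ from the span of $\psi_1|_U,\dots,\psi_d|_U$. Rescale the chosen vectors $\omega$ to have margin at least one. Let $A$ bound their Euclidean norms, and let $R=\max_e\|\psi(e)\|_2$.

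*Scaling.* Choose $\lambda\in(0,1)$ with $\lambda AR<\gamma$, and set $\phi_k=\lambda^k\psi_k$. For a labeling with a trace in $\{1,\dots,d\}$, the weights $\lambda^{-k}\omega_k$ are feasible and use only the first $d$ coordinates. The maximum-margin weights therefore satisfy $\|w\|_2\le A\lambda^{-d}$. For every $e$, it follows that
$$
\Big|\sum_{k>d}w_k\phi_k(e)\Big|\le\lambda^{d+1}\|w\|_2R<\gamma.
$$
If $d+1$ points were tight, their labels would be at distance less than $\gamma$ from the span of the first $d$ features on those points. This contradicts the choice of $\gamma$. ∎

We also use the standard leave-one-out bound. Draw a uniform set $S$ of size $N+1$ and a uniform $z\in S$. Then $S\setminus\{z\}$ is a uniform training set and $z$ is a uniform unseen trial. If $z$ is not tight for $w_S$, removing its constraint leaves $w_S$ locally optimal. By strict convexity, $w_{S\setminus\{z\}}=w_S$, so $z$ is classified correctly. Hence
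$$
\operatorname{err}_N(y)\le\frac{\mathbb E[\text{number of tight trials in }S]}{N+1}.\tag{1}
$$

### A.2 Many blocks can share a hidden state

**Lemma A.2.** *Let $E$ be the concatenation of $E_1,\dots,E_m$. Suppose that a table $\tau_{j,s}$ on $E_j$ is given for each $j$ and each of $Q$ states $s$. For every integer $W\ge1$, there is a table on $E$ with the following property. If, for some common state $s$, a partial labeling has cost at most $W$ in every $\tau_{j,s}$, then its total cost is at most $(m+Q)W$.*

*Proof.* Identify the states with $\mathbb Z/Q\mathbb Z$, and divide the columns into windows $I_\alpha=\{\alpha W+1,\dots,(\alpha+1)W\}$. For $e\in E_j$ and $k\in I_\alpha$, define
$$
\tau(e,k)=\tau_{j,\,(\alpha-j)\bmod Q}(e,k).
$$
Any interval of length $(m+Q)W$ contains $m+Q-1$ consecutive complete windows. Among the first $Q$, choose $I_\alpha$ with $\alpha\equiv s+1\pmod Q$. On $E_j\times I_{\alpha+j-1}$, the table equals $\tau_{j,s}$, so the labeling of $E_j$ has a trace there. Concatenate these traces. ∎

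The number of states enters additively. Its cost is therefore negligible when $m\gg Q$.

### A.3 Proof of Proposition 4.1

Divide the rows into $\lceil n/b\rceil$ bands of at most $b$ rows. Within a band, let $E_j$ consist of the trials in column $j$. A state $s$ assigns a sign to each row of the band, so $Q\le2^b$. Set $\tau_{j,s}((i,j),k)=s_i$.

When $s$ is the restriction of $u$, each $E_j$ has cost one, using the sign $v_j$. By Lemma A.2 and (F2), there is one table on $[n]^2$ in which every task $u_iv_j$, and every restriction of it, has cost at most
$$
d=\lceil n/b\rceil(n+2^b).
$$
For $b=\lfloor\log_2(n/\log_2n)\rfloor$, this is $(1+o(1))n^2/\log_2n$. Apply Lemma A.1 and (1). The task family is invariant under assignments, so the bound holds for each $\pi$. ∎

### A.4 Conjunction-wise values can be removed one at a time

We first give the table access to the hidden values, and then remove this access one component at a time.

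Replace each value $a_c$ by the pair $(a_c,g)$. The values now lie in an alphabet $\Sigma$ of size $q2^{q^C}$, and a single function $G:\Sigma^C\to\{\pm1\}$ evaluates every rule in $\mathcal G_q$. We write $a_c(z)$ for $a_c(z_{-c})$.

An *instance* consists of a rule $y^*=G(a_1,\dots,a_C)$ on $[n]^C$ and a partial labeling $y:S\to\{\pm1\}$. Its exceptions and their density are
$$
D=\{z\in S:y(z)\ne y^*(z)\},\qquad\mu=|D|/n^C.
$$

A *placement* of a box $B=\prod_c[L_c]$ is a tuple of maps $x_c:[L_c]\to[n]$. Write $x(e)=(x_c(e_c))_c$. A placement induces a partial labeling of $B$: the point $e$ has label $y(x(e))$ whenever $x(e)\in S$. In a *random placement*, all values of all the maps $x_c$ are independent and uniform.

**Lemma A.3.** *Let $\eta_C\in(0,1]$, and define $\eta_{c-1}=(\eta_c/6)^2$. Fix an integer $b\ge4C/\eta_0^2$. There are ordered boxes $B_0=[b]^C,B_1,\dots,B_C$, with $b$ dividing every $|B_c|$, and tables $\tau_{c,\rho,H}$ on $B_c$, indexed by rates $\rho\in[0,1]$ and hints $H:B_c\to\Sigma^{C-c}$, with the following property.*

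*Take any $n$ and any instance with $2\mu\le\rho$. For a placement $x$ of $B_c$, use the hint $H(e)=(a_{c+1}(x(e)),\dots,a_C(x(e)))$, and define the excess*
$$
X_c=\Big(\frac{\text{cost of the induced labeling in }\tau_{c,\rho,H}}{|B_c|}-\rho\Big)_+.
$$
*Under a random placement, $\mathbb EX_c\le\eta_c$. If $\mu=0$, then $X_c\le\eta_c$ for every placement.*

At level $C$ the hint is empty, so the table depends only on $\rho$.

*Proof.* By (F1), we always have $X_c\in[0,1]$.

*Base case.* Order $B_0$ arbitrarily, and set $\tau_{0,\rho,H}(e,k)=G(H(e))$. Let $\hat\mu$ be the fraction of points with $x(e)\in D$. By (F3),
$$
X_0\le b^{-C}+2|\hat\mu-\mu|.
$$
Each indicator of $x(e)\in D$ has mean $\mu$. Two indicators are independent unless their points agree in some coordinate, which holds for at most a fraction $C/b$ of ordered pairs. Thus $\operatorname{Var}\hat\mu\le C/(4b)$, and
$$
\mathbb EX_0\le b^{-C}+\sqrt{C/b}\le\eta_0.
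$$
If $\mu=0$, then $X_0\le b^{-C}\le\eta_0$ for every placement.

*Construction at level $c$.* Put
$$
\theta=\eta_c/6,\qquad V=|B_{c-1}|,\qquad Q=|\Sigma|^V,\qquad m=\lceil Q/\theta\rceil,\qquad\ell=\lceil m/\theta^3\rceil.
$$
Form $B_c$ by stacking $m\ell$ copies of $B_{c-1}$ along coordinate $c$. Order it copy by copy, and group the copies into consecutive blocks $E_1,\dots,E_m$ of $\ell$ copies each.

A state is a function $s:B_{c-1}\to\Sigma$. Together, a state and the restriction of $H$ to a copy form a hint of level $c-1$, and so specify a table of rate $\rho$ on that copy. Concatenating these tables within $E_j$ defines $\tau_{j,s}$. Let $\tau_{c,\rho,H}$ be the table given by Lemma A.2 with
$$
W=\lfloor(\rho+2\theta)\ell V\rfloor\ge1.
$$

*Analysis.* Since $a_c$ does not depend on coordinate $c$, the function $e\mapsto a_c(x(e))$ is the same on every copy. Take this function as the common state. With this state, every copy receives its correct hint of level $c-1$.

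Condition on the maps $x_{c'}$ for $c'\ne c$. The excesses of the $m\ell$ copies are then independent and identically distributed in $[0,1]$. Let $\nu$ be their conditional mean. By induction, $\mathbb E\nu\le\theta^2$, so $\Pr(\nu>\theta)\le\theta$.

When $\nu\le\theta$, Chebyshev's inequality shows that the average excess in a given block exceeds $2\theta$ with conditional probability at most $1/(4\ell\theta^2)$. Since $m/(4\ell\theta^2)\le\theta$, all blocks have average excess at most $2\theta$ with overall probability at least $1-2\theta$.

On this event, (F2) and integrality show that each block has cost at most $W$. Lemma A.2 then bounds the cost per point by
$$
\frac{(m+Q)W}{m\ell V}\le(1+\theta)(\rho+2\theta)\le\rho+4\theta.
$$
Therefore $\mathbb EX_c\le4\theta+2\theta=\eta_c$. If $\mu=0$, every copy has excess at most $\theta^2$, so the event holds for every placement. ∎

### A.5 Proof of Theorem 4.2

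Let $h=\lceil6/\varepsilon\rceil$. Apply Lemma A.3 with $\eta_C=h^{-4}$, taking $b$ to be the smallest admissible multiple of $h$. Write $V=|B_C|$ and $W_0=V/h$, which is an integer.

**One table for all exception rates.** Form a *tile* $T$ by stacking $h^2$ copies of $B_C$ along the first coordinate. Order the copies by $j=0,\dots,h^2-1$. For $i\in[h]$, define the integer intervals
$$
J_{j,i}=\big((h+j)\,iW_0,\ (h+j+1)\,iW_0\big].
$$
For fixed $i$, these intervals are consecutive and have length $iW_0$. For fixed $j$, they are disjoint, because $i\le h+j$ implies $(h+j+1)i\le(h+j)(i+1)$.

We can therefore define a table on $T$ by using the level-$C$ table of rate $(i-1)/h$ on copy $j$ and columns $J_{j,i}$. Set all other entries to $+1$. Let $\phi_T$ be the representation given by Lemma A.1.

**Tight trials in one tile.** Fix an instance and put $i=\lceil2\mu h\rceil+1$. Then $(i-1)/h\ge2\mu$ and $i/h\le2\mu+2/h$.

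Suppose first that $i\le h$. Under a random placement, each copy has excess greater than $1/h$, at rate $(i-1)/h$, with probability at most $h\eta_C=h^{-3}$. Hence, with probability at least $1-1/h$, every copy has cost at most $iW_0$. Tracing copy $j$ in $J_{j,i}$ then gives a trace of the tile in $\{1,\dots,d\}$, where
$$
d=(h+h^2)\,iW_0=\Big(1+\frac1h\Big)\frac ih\,|T|\le\Big(2\mu+\frac3h\Big)|T|.\tag{2}
$$
By Lemma A.1, the expected number of tight points is at most $(2\mu+4/h)|T|$. If $i>h$, this bound exceeds $|T|$ and holds trivially.

**The representation.** Set $n_0=Ch|T|^2$. For $n\ge n_0$, divide each axis of $[n]^C$ into intervals of the corresponding side length of $T$ and a shorter remainder. The resulting tiles cover all but at most a fraction $C|T|/n\le1/h$ of the grid.

Give each tile a copy of $\phi_T$ in its own coordinates, and give each uncovered point its own unit vector. The kernel matrix is block diagonal. Each block is either $1$ or the positive definite Gram matrix of $\phi_T$, so the condition number is bounded independently of $n$. The maximum-margin problem splits over these blocks.

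**Part (b).** Under a random assignment, each tile receives a uniformly random injective placement, given by $\pi^{-1}$. A random placement fails to be injective with probability at most $C|T|^2/n\le1/h$. The two distributions are therefore within total variation distance $1/h$.

It follows that each tile has at most $(2\mu+5/h)|T|$ tight points in expectation. Adding the uncovered points gives at most
$$
(2\mu+6/h)M\le2|D|+\varepsilon M.
$$

**Part (a).** Take $S=Z$ and $y=y^*$. Then $\mu=0$ and $i=1$, and the trace in (2) exists for every placement. The first $d\le3|T|/h$ coordinates of each tile, together with those of the uncovered points, separate $y$. This set does not depend on $y$ or $\pi$, and it has size at most $4M/h\le\varepsilon M$.

**Part (c).** Let $y^*\in\mathcal G_q$ be closest to $y$. A uniform set of size $N+1$ contains $(N+1)\delta_q(y)$ exceptions in expectation. Combine part (b) with (1). ∎

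### A.6 Proofs for Section 5

We begin with a common observation. Fix ordered reference sets $R_1,\dots,R_C$, each of size $r-1$. Suppose that, for each $z$ with $z_c\notin R_c$ for all $c$, a fixed function predicts $y(z)$ from the other labels in
$$
\prod_c\big(\{z_c\}\cup R_c\big).
$$
Every point of this box other than $z$ has its $c$-th coordinate in $R_c$ for some $c$. Let $a_c$ be the ordered list of labels of the points whose $c$-th coordinate lies in $R_c$. This list depends only on $z_{-c}$ and takes at most $2^{r^C}$ values. The prediction is a function of these lists. It is therefore a conjunction-wise rule with $2^{r^C}$ values, which we may extend arbitrarily to the remaining $z$.

**Proof of Proposition 5.1.** Condition on the training set, the test point, the assignment and the learner's randomness. The learner then predicts one entry of $Y_n$ from other entries. By exchangeability, its error is at least $\beta_n\ge\beta$.

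For the converse, take $R_c=\{n+1,\dots,n+r-1\}$, and apply the predictor attaining $\beta_r$ to each $z\in[n]^C$. For every realization of $Y$, the predictions form a member of $\mathcal G_q$. By exchangeability, each is wrong with probability $\beta_r$. ∎

**Proof of Theorem 5.2.** Choose integers $q_n\to\infty$ slowly enough that, for all large $n$, Theorem 4.2 applies with $q=q_n$ and $\varepsilon=q_n^{-2}$. Let $\phi_n$ be the resulting representation, and put $p_n=1/q_n$. Every task then satisfies
$$
\operatorname{err}_{N_n}(y)\le2\delta_{q_n}(y)+1/q_n.\tag{3}
$$
By Proposition 5.1, $\limsup_n\mathbb E\,\delta_{q_n}(Y_n)\le\beta_r$ for every $r$. Letting $r\to\infty$ proves (a).

For (b), use the coordinates in Theorem 4.2(a), and minimize training mistakes over readouts with no zero score on $Z$. These classifiers include $\mathcal G_{q_n}$. By the Sauer–Shelah bound for halfspaces, there are at most $\exp\big(Mq_n^{-2}\log(eq_n^2)\big)$ of them.

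Put $\zeta=q_n^{-1/4}$. By Hoeffding's (1963) inequality for sampling without replacement, the training error and the error on the full grid of a fixed classifier differ by more than $\zeta$ with probability at most $2\exp(-2Mq_n^{-3/2})$. Since $M\ge n_0\ge q_n^2$, the union bound over all these classifiers tends to zero.

Outside this event, the minimizer has error at most $\delta_{q_n}(y)+2\zeta$ on the full grid. Its test error differs from its error on the grid by at most $\zeta N_n/(M-N_n)\le\zeta$. Taking expectations and applying both parts of Proposition 5.1 proves (b). ∎

**Proof of Corollary 5.3.** We use two published results.

1. For fixed $C$ and $L$, a subset of $[r]^C$ containing no product of $C$ sets of size $L$ has size $o(r^C)$ (Erdős, 1964).
2. For a class of VC dimension $v$ on a finite set, there is a rule that predicts each label from all the other labels and makes at most $v$ mistakes on each member of the class. This is the one-inclusion predictor of Haussler et al. (1994).

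Let $v_r$ be the VC dimension of the class of tasks on $[r]^C$ that avoid $P$. A shattered set cannot contain a product of $L$-element sets, since that product could be labeled by $P$. Hence $v_r=o(r^C)$.

Now let $y$ avoid $P$ on $[n]^C$, where $n\ge r$. Choose a uniform ordered list of $r$ distinct values for each component, and a uniform position in the resulting subarray. The subarray avoids $P$, so the one-inclusion predictor errs at that position with probability at most $v_r/r^C$.

By averaging, we can fix the position and the other $r-1$ values in each list while retaining this bound. Call these reference sets $R_c$. The target is then uniform on $\prod_c([n]\setminus R_c)$, and the observation above gives
$$
\delta_q(y)\le\frac{v_r}{r^C}+\frac{Cr}{n}\qquad\text{for all }q\ge2^{r^C}.
$$
This bound is uniform in $y$. Substitute it into (3), let $n\to\infty$, and then let $r\to\infty$. ∎

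### A.7 Proof of Proposition 6.1

(a) By the additivity theorem of Lippl and Stachenfeld (2025, Section 4.2), the scores on unseen pairs agree with a function $F(i,j)=f_1(i)+f_2(j)$. Choose one row and one column from each class. On the resulting four pairs, $\sum yF=0$, so $F$ makes at least one mistake. Because the classes are balanced, averaging over these choices shows that $F$ makes at least $n^2/4$ mistakes on the grid. At most $pn^2$ of them are on training pairs.

(b) For an unseen pair $(i,j)$, condition on all signs other than $u_i$ and $v_j$. No training label involves both, so the score is affine in $(u_i,v_j)$. Its products with $u_iv_j$ sum to zero over the four equally likely choices. At least one choice is therefore a mistake.

(c) The score vector lies in the span of $pn^2$ columns of the kernel matrix, which does not depend on $y$. Let $\Pi$ be the orthogonal projection onto this span. Since $\mathbb E[yy^\top]=I$,
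$$
\mathbb E\|y-\Pi y\|_2^2=n^2-\operatorname{tr}\Pi\ge(1-p)n^2.
$$
No vector in the span is closer to $y$ than $\Pi y$. ∎
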